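# TILTING TO A MONOTONE HAZARD RATE: EXACT CONVERGENCE RATES, FAILURE OF THE BOOTSTRAP TEST, AND REMEDIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A kernel estimator of hazard rate can be made monotone by reweighting the data, keeping the weights as close as possible to uniform in power divergence. We determine the cost of doing this when the true hazard rate is positive, twice continuously differentiable and nondecreasing, but may be constant on intervals. The data are uncensored, and the bandwidth $h$ is nonrandom, with $h\to0$ and $nh^3\to\infty$.

For every continuous, compactly supported, piecewise polynomial kernel, and every nonconstant hazard rate with a flat stretch, reweighting loses a power of $n$ in $L_2$ error. With the Epanechnikov kernel the error has exact order $n^{-3/10}$ when $h\asymp n^{-1/5}$, and is at best of order $n^{-1/3}$. A band-limited kernel restores the optimal rate $n^{-2/5}$, uniformly.

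For the piecewise polynomial kernels, with $n^{-1/4}\ll h\ll n^{-1/8}$, the monotonicity test that resamples from the constrained estimate rejects with probability tending to one under each null distribution of our class that has a flat stretch. We give another calibration. Under a bandwidth condition that Gaussian and band-limited kernels meet at $h\asymp n^{-1/5}$, it is asymptotically valid uniformly over the null class, and asymptotically exact for constant hazard rates.

**KEYWORDS.** Band-limited kernel, biased bootstrap, chi-bar-square distribution, increasing hazard rate, power divergence, taut string.

**SHORT TITLE.** Tilting and flat hazard rates.

## 1. INTRODUCTION

Tilting imposes a shape on a curve estimator by changing the weights of the data as little as possible. It derives from the biased bootstrap of Hall and Presnell (1999). Gifford, Gijbels, Hall and Huang (2001), henceforth GGHH, applied it to monotone hazard rates, where it yields a smooth density, a distribution function and a monotone hazard rate that are compatible with one another. They also proposed the minimised distance as a test statistic. Versions for other problems are due to Hall and Huang (2001, 2002), Carroll, Delaigle and Hall (2011) and Du, Parmeter and Racine (2013).

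Two questions decide the value of the method. Is the accuracy of the kernel estimator retained whenever the constraint is true? And does the test hold its level? If the hazard rate has a strictly positive derivative then the constraint is eventually inactive, so the substance of both questions lies in hazard rates with flat stretches. These include the exponential distribution, and the standard reliability model of a constant-hazard useful life followed by wear-out. For them GGHH give a uniform error bound which, apart from logarithms, is $n^{-1/10}$ when $h\asymp n^{-1/5}$ and $n^{-3/14}$ at best. They study the test by simulation. As far as we know, later work on tilting has found neither the true rate nor the null behaviour of the statistic when the constraint binds on an interval.

We answer both questions, for twice continuously differentiable hazard rates and nonrandom bandwidths in the ranges given in section 4. For the usual compactly supported kernels both answers are negative. The cheapest way to make the estimator monotone includes adding a spurious upward trend, of larger order than the stochastic error of the kernel estimator. The trend slows convergence by a power of $n$. It also moves the bootstrap distribution into the interior of the null hypothesis, so far that the bootstrap $P$-value converges to zero. The first defect is removed by a band-limited kernel, and the second by a different calibration.

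Flat stretches are known to change the behaviour of other monotone estimators. See Carolan and Dykstra (1999) for the Grenander estimator, and Dette, Kroll and Volgushev (2026) for rearrangements. Unsmoothed isotonic hazard estimators have the cube-root rate (Prakasa Rao, 1970), and smoothing them gives $n^{-2/5}$ (Groeneboom and Jongbloed, 2013a). Thus our lower bounds concern tilting, not the estimation problem itself. Bootstrap inconsistency under constraints is familiar from Andrews (2000) and Sen, Banerjee and Woodroofe (2010). Here it takes its most extreme form, at fixed null distributions. Other tests for monotone hazard rate are given by Gijbels and Heckman (2004), Hall and Van Keilegom (2005) and Groeneboom and Jongbloed (2013b).

## 2. METHODOLOGY

**2.1. The tilted estimator.** Let $X_1,\ldots,X_n$ be independent with distribution function $F$, survival function $S=1-F$, density $f$ and hazard rate $\lambda=f/S$. Put $K_h(u)=h^{-1}K(u/h)$. For a probability vector $p$ define

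$$\hat f(x|p)=\sum_i p_iK_h(x-X_i),\qquad \hat S(x|p)=\int_x^\infty\hat f(u|p)\,du,\qquad \hat\lambda(x|p)=\frac{\hat f(x|p)}{\hat S(x|p)}.$$

Fix $\rho\in[0,2]$, and let $\Phi$ be determined by $\Phi(1)=\Phi'(1)=0$ and $\Phi''(w)=w^{\rho-2}$. The power divergence is $D(p)=\sum_i\Phi(np_i)$. This is $D_\rho$ of GGHH, multiplied by $n$ when $\rho=1$.

Call $p$ *feasible* if $\hat S(\cdot|p)\hat f'(\cdot|p)+\hat f(\cdot|p)^2\ge0$ on $\mathcal I=[a,b]$. Let $\hat p$ be any feasible minimiser of $D$, and put $\hat D=D(\hat p)$, with $\hat D=\infty$ if no vector is feasible. We write $\hat f,\hat S,\hat\lambda$ for the estimators with weights $\hat p$, and $\tilde f,\tilde S,\tilde\lambda$ for those with uniform weights.

**2.2. Effective dimension.** Let TV denote total variation. Fix an even Schwartz function $L$ whose Fourier transform is 1 on $[-1,1]$ and 0 outside $[-2,2]$, and put $L^t(u)=tL(tu)$. Define

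$$e(t)=\mathrm{TV}(K'-L^t*K'),\qquad d=d(h)=\inf_{t\ge1}\{h^{-1}t+h^{-2}e(t)\}.\tag{2.1}$$

If $K'$ has bounded variation then $h^{-1}\le d\le Ch^{-2}$ for $h\le1$. An ordinary kernel estimator has about $h^{-1}$ degrees of freedom. We shall see that $d$ plays this role for the tilted estimator.

**2.3. Two calibrations.** The test in section 3.3 of GGHH draws a sample of size $n$ from the density $\hat f$, computes the version $\hat D^*$ of $\hat D$, and refers $\hat D$ to the conditional distribution of $\hat D^*$. We call this the *constrained bootstrap*, and study it with the same $h$ in sample and resample.

Our alternative uses the functions

$$g_x(y)=K_h'(x-y)+2\lambda(x)K_h(x-y)-\lambda(x)^2\int_{-\infty}^yK_h(x-z)\,dz.\tag{2.2}$$

Let $\tilde g_x$ be $g_x$ with $\tilde\lambda(x)$ in place of $\lambda(x)$. Generate independent standard normal variables $\xi_1,\ldots,\xi_n$, and solve the quadratic programme

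$$\Delta^2=\min\Big\{\sum_i(z_i-\xi_i)^2:\ \sum_iz_i\,\tilde g_x(X_i)\ge0\ \text{ for all }x\in\mathcal I\Big\}.\tag{2.3}$$

Let $\hat c_\alpha$ be the upper $\alpha$-point of $\Delta^2$ given the data, and reject monotonicity if $2\hat D>\hat c_\alpha$. Simulating as though all constraints were binding is a standard device in inequality testing (Shapiro, 1988; Chernozhukov, Chetverikov and Kato, 2019). What needs proof is that it applies to $\hat D$, which involves a continuum of nonlinear constraints that change with $n$.

## 3. EXAMPLES

*Example 1. Spline kernels.* Call $K$ a *spline kernel of order* $r\ge2$ if it is compactly supported and piecewise polynomial, with finitely many pieces, and $K^{(r-1)}$ is its first discontinuous derivative. Then $K^{(r)}$ is a nonzero finite combination of point masses, plus a bounded function with compact support.

The moments of $L$ of positive order vanish, so Taylor's formula gives $e(t)\le Ct^{2-r}$. Conversely, $e(t)\ge\sup_{s\ge2t}s^2|K^{\rm Ft}(s)|\ge ct^{2-r}$, where $K^{\rm Ft}$ is the Fourier transform. This is because $s^rK^{\rm Ft}(s)$ is a nonzero trigonometric sum plus $o(1)$. Hence

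$$d\asymp h^{-r/(r-1)}.\tag{3.1}$$

*Example 2. Gaussian kernel.* Here $e(t)\le C\exp(-t^2/4)$, so $d=O\{h^{-1}(\log h^{-1})^{1/2}\}$.

*Example 3. Band-limited kernels.* If $K^{\rm Ft}$ has compact support then $e(t)=0$ for large $t$, and $d\asymp h^{-1}$. A probability density of this type that meets our conditions is $K(u)=\frac{20}{11\pi}(\sin u/u)^6$.

The table shows what Theorems 4.1 and 4.2 give for a nonconstant hazard rate with a flat stretch. The first three rows are exact orders.

| Kernel | $d$ | $L_2$ error, $h\asymp n^{-1/5}$ | $L_2$ error, best $h$ |
|---|---|---|---|
| Epanechnikov ($r=2$) | $h^{-2}$ | $n^{-3/10}$ | $n^{-1/3}$ |
| Biweight ($r=3$) | $h^{-3/2}$ | $n^{-7/20}$ | $n^{-4/11}$ |
| Triweight ($r=4$) | $h^{-4/3}$ | $n^{-11/30}$ | $n^{-3/8}$ |
| Gaussian | $O\{h^{-1}(\log h^{-1})^{1/2}\}$ | $O\{n^{-2/5}(\log n)^{1/4}\}$ | $O\{n^{-2/5}(\log n)^{1/5}\}$ |
| Band-limited | $h^{-1}$ | $O(n^{-2/5})$ | $O(n^{-2/5})$ |

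## 4. THEORETICAL PROPERTIES

Fix $\delta>0$ and $M>1$, and put $\mathcal J=[a-\delta,b+\delta]$. Let $\mathcal F$ be the class of continuous distributions for which $S(b+\delta)\ge M^{-1}$ and, on $\mathcal J$, $\lambda$ has two continuous derivatives, $M^{-1}\le\lambda\le M$ and $|\lambda'|,|\lambda''|\le M$. Let $\mathcal F_0$ be the subclass with $\lambda'\ge0$ on $\mathcal J$. A *flat stretch* is a nondegenerate subinterval of $\mathcal I$ on which $\lambda$ is constant. We write $\|\cdot\|_{\mathcal I}$ for the norm of $L_2(\mathcal I)$, and "whp" for "with probability tending to one".

Assume that $K$ is a symmetric, absolutely continuous probability density, that $K'$ has bounded variation, and that $K(u)+|K'(u)|\le C(1+|u|)^{-6}$. At a jump, $K'$ is taken to be the mean of its one-sided limits. Assume that $h$ is nonrandom, $h\to0$ and $nh^3\to\infty$. These are conditions $(C_1)$.

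**Theorem 4.1.** *Assume $(C_1)$. There is a constant $C$ such that, uniformly in $F\in\mathcal F_0$, $\hat D\le C(d+nh^8)$ whp, and*

$$\|\hat\lambda-\lambda\|_{\mathcal I}=O_p\{h^2+(d/n)^{1/2}\}.$$

*In particular, if $K$ is band-limited and $h\asymp n^{-1/5}$ then $\|\hat\lambda-\lambda\|_{\mathcal I}=O_p(n^{-2/5})$ uniformly in $\mathcal F_0$.*

**Remark 4.1:** *Optimality.* The class $\mathcal F_0$ contains a $C^2$ neighbourhood of a strictly increasing hazard rate. Hence $n^{-2/5}$ is the minimax rate, by the usual perturbation argument (Tsybakov, 2009, Chapter 2).

For spline kernels the bound is attained at individual distributions, not only in the worst case.

**Theorem 4.2.** *Assume $(C_1)$, let $K$ be a spline kernel of order $r$, and let $F\in\mathcal F_0$ have a flat stretch.*

(a) *Suppose $nh^8\to0$. Then $cd\le\hat D\le Cd$ whp, for constants $c,C>0$. For each flat stretch $[s,t]$ there is $c'>0$ such that whp*

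$$\hat\lambda(t)-\hat\lambda(s)\ge c'(d/n)^{1/2}.\tag{4.1}$$

(b) *Suppose $\lambda$ is not constant on $\mathcal I$. Then $\|\hat\lambda-\lambda\|_{\mathcal I}$ has exact order $h^2+(nh^{r/(r-1)})^{-1/2}$ in probability. The best order over bandwidths satisfying $(C_1)$ is therefore $n^{-2(r-1)/(5r-4)}$.*

**Remark 4.2:** *Spurious ageing.* By (3.1), the increase in (4.1) is of larger order than the standard deviation $(nh)^{-1/2}$ of $\tilde\lambda$. It occurs on every subinterval, even when the data are exponential.

Next we treat testing. Let $(C_2)$ denote $(C_1)$ together with $nh^4\to\infty$ and $nh^8\to0$.

**Theorem 4.3.** *Assume $(C_2)$, let $K$ be a spline kernel, and let $F\in\mathcal F_0$ have a flat stretch. Then for some $c>0$,*

$$\Pr\{\hat D^*\le(1-c)\hat D\mid X_1,\ldots,X_n\}\to1\quad\text{in probability}.$$

*Hence, at every nominal level in $(0,1)$, the constrained bootstrap test rejects the true null hypothesis with probability tending to one.*

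**Theorem 4.4.** *Assume $(C_2)$ and $d(\log n)^2=o(hn^{1/2})$, and let $0<\alpha<\frac12$.*

(a) $\limsup_n\sup_{F\in\mathcal F_0}\Pr_F(2\hat D>\hat c_\alpha)\le\alpha$.

(b) *If $F\in\mathcal F_0$ and $\lambda$ is constant on $\mathcal J$ then $\Pr_F(2\hat D>\hat c_\alpha)\to\alpha$.*

(c) *Let $M_n\to\infty$. The rejection probability tends to one uniformly over those $F\in\mathcal F$ for which the $L_2(\mathcal I)$ distance from $\lambda$ to the nondecreasing functions is at least $M_n\{h^2+(d/n)^{1/2}\}$.*

**Remark 4.3:** *Choice of kernel.* With a band-limited kernel and $h\asymp n^{-1/5}$, a single tilt gives a rate-optimal estimator and a valid test that detects departures of larger order than $n^{-2/5}$. In the white noise model that separation rate is optimal up to a logarithmic factor (Juditsky and Nemirovski, 2002). Theorem 4.4 also covers the Gaussian and triweight kernels at $h\asymp n^{-1/5}$. It does not cover the biweight and Epanechnikov kernels there. For them, under $(C_2)$, it suffices that $h\ge n^{-1/5}\log n$ and $h\ge n^{-1/6}\log n$, respectively.

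**Remark 4.4:** *Scope.* We do not treat censoring, data-driven bandwidths, or the parametric calibration in section 2.3 of GGHH. Nor do we claim that the logarithm in the Gaussian rate is necessary.

## APPENDIX: *Proofs*

### A.1. Preliminaries

Write $P$ for the law of $X_1$, $P_p=\sum p_i\delta_{X_i}$, $P_n$ for the empirical measure and $\mathbb G_n=n^{1/2}(P_n-P)$. Put $\|g\|^2=Pg^2$ and $\|g\|_n^2=P_ng^2$. Inequalities are asserted for large $n$. Constants and stochastic orders are uniform in $F$, except in sections A.3 and A.5, where $F$ is fixed.

By (2.2), with all estimators evaluated at $(x|p)$,

$$P_pg_x=\hat f'+2\lambda\hat f-\lambda^2\hat S=\hat S\,\{\hat\lambda'-(\hat\lambda-\lambda)^2\}.\tag{A.1}$$

Equivalently, $\hat S\hat f'+\hat f^2=\hat S\,P_pg_x+(\hat f-\lambda\hat S)^2$. So the linear conditions $P_pg_x\ge0$, $x\in\mathcal I$, imply that $p$ is feasible.

Below, $\mu$ denotes a nonnegative measure with finite support in $\mathcal I$, and $|\mu|$ its mass. Put $g_\mu=\int g_x\,\mu(dx)$ and $\phi_\mu=K_h*\mu$. The first lemma is an inverse inequality for the cone of functions $g_\mu$.

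**Lemma A.1.** *Let $F\in\mathcal F$, $g=g_\mu$ and $\phi=\phi_\mu$. Then*

$$|\mu|+\|\phi\|_\infty+h\|g\|_\infty\le CP|g|,\qquad \int(\phi')^2\le C\|g\|^2,\tag{A.2}$$

$$\mathrm{TV}(g)\le C\{h^{-1}t\,P|g|+h^{-2}e(t)|\mu|\}\quad\text{for all }t\ge1.\tag{A.3}$$

*In particular, $\mathrm{TV}(g)\le Cd\,P|g|$.*

*Proof.* Let $v(y)=y-a+\delta$ on $[a-\delta,b+\delta/2]$. Let $v$ vanish off $\mathcal J$, and on the rest of $\mathcal J$ let it equal the constant that makes $\int v=0$. Uniformly in $x\in\mathcal I$,

$$\int g_xv\ \to\ 1+2\lambda(x)v(x)+\lambda(x)^2\int_{-\infty}^xv\ \ge\ 1.$$

Since $f\ge M^{-2}$ on $\mathcal J$, we get $|\mu|\le2\int gv\le CP|g|$.

Next, $g=-\phi'+R$, where $R(y)=2K_h*(\lambda\mu)(y)-\int_{-\infty}^yK_h*(\lambda^2\mu)$. Here $|R|\le C(\phi+|\mu|)$ and $\mathrm{TV}(R)\le Ch^{-1}|\mu|$. Off $\mathcal J$, the $L_1$ and $L_2$ norms of $\phi'$ are at most $C|\mu|$. Therefore $\|\phi\|_\infty\le\int|\phi'|\le CP|g|$, and then $\int(\phi')^2\le C\|g\|^2$.

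Integrating $\phi$ over an interval of length $Ch$ about $y$ shows that $\mu([y,y+h])\le Ch\|\phi\|_\infty$. With the decay of $K'$ this gives $\|\phi'\|_\infty\le Ch^{-1}\|\phi\|_\infty$, proving (A.2).

Finally, $\phi'=L^{t/h}*\phi'+(K_h'-L^{t/h}*K_h')*\mu$. The two terms have variation at most $Ch^{-1}t\int|\phi'|$ and $h^{-2}e(t)|\mu|$. ∎

**Lemma A.2.** *Let $F\in\mathcal F_0$ and $\beta(x)=\int_{\mathcal J}K_h(x-y)\lambda'(y)\,dy$. For $x\in\mathcal I$,*

$$\int_{\mathcal J}K_h(x-y)\{\lambda(y)-\lambda(x)\}^2dy\le Ch^2\beta(x)+Ch^4,\qquad Pg_x\ge c\beta(x)-Ch^4.\tag{A.4}$$

*If $\lambda$ is constant on $\mathcal J$ then $|Pg_x|\le Ch^4$. If $K$ has compact support and $\lambda$ is constant on an interval containing the support of $K_h(x-\cdot)$, then $Pg_x=0$.*

*Proof.* Integration by parts on $\mathcal J$, and the tail bound on $K$, give

$$Pg_x=\int_{\mathcal J}K_h(x-y)S(y)\big[\lambda'(y)-\{\lambda(y)-\lambda(x)\}^2\big]dy+O(h^4).\tag{A.5}$$

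There is no remainder if $K$ has compact support. By Taylor's formula, the first integral in (A.4) is at most $Ch^2\lambda'(x)^2+Ch^4$. Also $0\le\lambda'(x)\le\beta(x)+Ch$ and $0\le\beta\le M$. All the assertions follow. ∎

The next lemma bounds the cost of moving the empirical distribution close to $F$. It is an empirical counterpart of the bound on the energy of a taut string about a Wiener path (Lifshits and Setterqvist, 2015).

**Lemma A.3.** *Let $k\to\infty$ with $k\le n^{2/3}$. For an absolute constant $C$, whp there is a probability vector $q$ with*

$$\tfrac13\le nq_i\le3,\qquad\sum_i(nq_i-1)^2\le Ck,\qquad\sup_y|P_q(-\infty,y]-F(y)|\le C(nk)^{-1/2}.$$

*On this event, for all $g$ of bounded variation,*

$$|P_qg-Pg|\le C(nk)^{-1/2}\mathrm{TV}(g),\qquad|\mathbb G_ng|\le C\{k^{1/2}\|g\|_n+k^{-1/2}\mathrm{TV}(g)\}.\tag{A.6}$$

*Proof.* Write $F(X_{(i)})=\Gamma_i/\Gamma_{n+1}$, where the $\Gamma_i$ are partial sums of independent standard exponential variables. Put $R_i=\Gamma_i-i$ and $m=\lceil(n/k)^{1/2}\rceil\ge n^{1/6}$. Let $\tau_0=0$, and let $\tau_j$ be the first $i>\tau_{j-1}$ at which $|R_i-R_{\tau_{j-1}}|\ge m$ or $i-\tau_{j-1}=m^2$.

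The lengths $\ell_j=\tau_j-\tau_{j-1}\le m^2$ are independent and identically distributed. Doob's inequality with sixth moments gives $\Pr(\ell_1\le t)\le C(t/m^2)^3$. Hence $E\ell_1\ge cm^2$ and $E(m^2/\ell_1)^2\le C$. Take $N=\lceil C_1k\rceil$ with $C_1$ large. By Chebyshev's inequality, whp $\tau_N>n$ and $\sum_{j\le N}m^2/\ell_j\le Ck$.

Each of the events $|R_i-R_{i-1}|>m$ and $\ell_j<4m$ has probability at most $2e^{-cm}$. Since $Nm^2=O(n)$, whp none occurs for $i\le\tau_N$, $j\le N$.

Let $\bar R$ interpolate $R$ linearly between the $\tau_j$, and put $s_i=\bar R_i-\bar R_{i-1}$. On the $j$th segment $|s_i|\le2m/\ell_j\le\frac12$. So $\sum s_i^2\le Ck$ and $|R_i-\bar R_i|\le4m$. Give $X_{(i)}$ the weight $(1+s_i)/(n+\bar R_n)$. As $|\bar R_n|/n\le C(k/n)^{1/2}\to0$, the first two properties hold. The cumulative weight $(i+\bar R_i)/(n+\bar R_n)$ is within $Cm/n$ of $\Gamma_i/\Gamma_{n+1}$, which gives the third.

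Integration by parts gives the first bound in (A.6). The second follows on applying the Cauchy–Schwarz inequality to $P_ng-P_qg$. ∎

We also need to pass from weights to estimators. Put $\mathcal J'=[a-\delta/2,b+\delta/2]$. The standard kernel bounds are

$$\|\tilde\lambda-\lambda\|_{\mathcal I}=O_p\{h^2+(nh)^{-1/2}\},\qquad\sup_{\mathcal J'}\big(|\tilde f-f|+|\tilde S-S|\big)=O_p\big[h^2+\{(\log n)/(nh)\}^{1/2}\big].\tag{A.7}$$

Since $\Phi(w)\ge c\min\{(w-1)^2,|w-1|\}$, we have $|w-1|\le C\{\Phi(w)^{1/2}+\Phi(w)\}$. Suppose $D(p)\le nh$ and $\tilde f\le C$ on $\mathcal J'$. Then the Cauchy–Schwarz inequality gives, for $x\in\mathcal J'$,

$$\sum_i|p_i-n^{-1}|\le C\{D(p)/n\}^{1/2},\qquad|\hat f(x|p)-\tilde f(x)|^2\le\frac Cn\sum_i\Phi(np_i)K_h(x-X_i).\tag{A.8}$$

The first sum bounds $|\hat S(\cdot|p)-\tilde S|$. So whp, for all $p$ with $D(p)$ below any given sequence of order $o(nh)$,

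$$\|\hat\lambda(\cdot|p)-\tilde\lambda\|_{\mathcal I}^2\le CD(p)/n,\qquad\sup_{\mathcal J'}|\hat\lambda(\cdot|p)-\tilde\lambda|^2\le CD(p)/(nh).\tag{A.9}$$

### A.2. Proof of Theorem 4.1

Take $q$ from Lemma A.3 with $k=d$, and let $g=g_\mu$. By Lemma A.1 and (A.6), applied to $g$ and to $|g|$,

$$|P_qg-Pg|+\big|P_q|g|-P|g|\big|\le C(d/n)^{1/2}P|g|.$$

By (A.2) and (A.4), $Pg\ge-Ch^4P|g|$. Hence, with $t=C_2\{(d/n)^{1/2}+h^4\}$ and $C_2$ large,

$$\max_{u\in[-t,t]^n}\sum_iq_i(1+u_i)g_\mu(X_i)=P_qg_\mu+tP_q|g_\mu|\ge0\quad\text{for every }\mu.$$

By von Neumann's minimax theorem, for each finite subset of $\mathcal I$ some $u\in[-t,t]^n$ satisfies $\sum q_i(1+u_i)g_x(X_i)\ge0$ at all $x$ in that subset. By compactness of the cube, one $u$ serves for all $x\in\mathcal I$.

Thus $p_i\propto q_i(1+u_i)$ is feasible. Since $\frac14\le np_i\le4$,

$$\hat D\le D(p)\le C\sum(np_i-1)^2\le C(d+nt^2)\le C(d+nh^8).$$

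This is $o(nh)$, so (A.7) and (A.9) complete the proof. ∎

### A.3. Proof of Theorem 4.2

(a) As $\hat\lambda$ is monotone, we may shrink $[s,t]$ so that it lies in the interior of a flat stretch, on which $\lambda=\theta$ say. By (A.1) and Theorem 4.1,

$$\int_s^t|P_{\hat p}g_x|\,dx\le\hat\lambda(t)-\hat\lambda(s)+\|\hat\lambda-\lambda\|_{\mathcal I}^2=\hat\lambda(t)-\hat\lambda(s)+o_p\{(d/n)^{1/2}\}.\tag{A.10}$$

We bound the left side below, using fluctuations too fine for the weights to cancel.

Let $\omega=Ad$, with a constant $A\ge1$ to be chosen. The constants $c,C$ in this argument do not depend on $A$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi^{(r+1)}|\le1$. For the integers $j$ with $[j/\omega,(j+1)/\omega]\subset[s,t]$, put

$$G_j=\int g_x\,\psi^{(r+1)}(\omega x-j)\,dx.$$

Then $PG_j=0$, by Lemma A.2. Integration by parts gives $G_j=K_h^{(r)}*\Psi_j$, where

$$\Psi_j(x)=\omega^{1-r}\big(-\psi''+2\theta\omega^{-1}\psi'-\theta^2\omega^{-2}\psi\big)(\omega x-j).$$

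Put $B=h^{-r}\omega^{1-r}\asymp A^{1-r}$. The $\Psi_j$ have disjoint supports, and the measure $K_h^{(r)}$ has total variation norm $Ch^{-r}$. Therefore $\sum_j|G_j|\le CB$ everywhere.

Let the atoms of $K^{(r)}$ be $c_l\delta_{t_l}$. Then $G_j=h^{-r}\sum_lc_l\Psi_j(\cdot-ht_l)+O\{B/(h\omega)\}$, and $G_j$ is supported on an interval of length $O(h)$. Since $h\omega\to\infty$, the translates are disjoint and $PG_j^2\asymp B^2/\omega$. As $\omega\le n$, we also have $E(\mathbb G_nG_j)^4\le CB^4/\omega^2$. Hölder's inequality now gives $E|P_nG_j|\ge cB(n\omega)^{-1/2}$.

Let $Y=\sum_j|P_nG_j|$, so that $EY\ge cB(\omega/n)^{1/2}$. Changing one observation changes $Y$ by at most $CB/n$, so $\mathrm{var}\,Y\le CB^2/n$. Hence, using (A.8) and $\hat D\le Cd$, whp

$$cB(Ad/n)^{1/2}\le Y\le\sum_j|P_{\hat p}G_j|+CB\sum_i|\hat p_i-n^{-1}|\le\int_s^t|P_{\hat p}g_x|\,dx+CB(d/n)^{1/2}.$$

Fix $A$ so large that the last term is at most half the first. Then (A.10) gives (4.1).

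Take $[s',t']$ inside the interior of the same flat stretch, with $s'<s$ and $t'>t$. By (4.1) and monotonicity, $|\hat\lambda-\theta|\ge c(d/n)^{1/2}$ throughout $[s',s]$ or throughout $[t,t']$. So whp

$$\int_{s'}^{t'}(\hat\lambda-\theta)^2\ge cd/n.\tag{A.11}$$

On $[s',t']$ we have $E\tilde f=\theta E\tilde S$, so $\int_{s'}^{t'}(\tilde\lambda-\theta)^2=O_p\{(nh)^{-1}\}=o_p(d/n)$. Now (A.9) gives $\hat D\ge cd$ whp.

(b) The upper bound is Theorem 4.1. For the lower bound we may assume, by passing to subsequences, that $nh^4/d$ is bounded or tends to infinity. In the first case $nh^8\to0$, and (A.11) applies.

In the second case, Theorem 4.1, (A.9) and the usual bias expansion show that

$$h^{-2}(\hat\lambda-\lambda)\to\tfrac12\Big(\int u^2K\Big)(\lambda'-\lambda^2)'$$

in $L_2(\mathcal I)$, in probability. If the limit were zero then $\lambda'=\lambda^2-\theta^2$ on $\mathcal I$. Uniqueness for this differential equation would force $\lambda\equiv\theta$, which is excluded. ∎

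### A.4. A dual formula for $\hat D$

Assume $(C_2)$ from now on. Put

$$\mathcal G=\{g_\mu:\|g_\mu\|\le1\},\qquad T_n=\sup_{g\in\mathcal G}(-n^{1/2}P_ng),\qquad\epsilon_n=\Big(\frac d{nh^2}\Big)^{1/2},\qquad\kappa_n=h^2+\Big(\frac d{nh}\Big)^{1/2}.$$

Then $\epsilon_n\to0$, $\kappa_n\log n\to0$ and $\kappa_n^2=o\{(d/n)^{1/2}\}$. For $F\in\mathcal F_0$, (A.7)–(A.9) show that $\hat f-f$, $\hat S-S$ and $\hat\lambda-\lambda$ are $O_p(\kappa_n)$ uniformly on $\mathcal J'$.

Divide the line into $N$ intervals, or cells, of $P$-probability $1/N$. Let $\bar g$ be the function equal on each cell to the $P$-average of $g$ there. For a signed measure or a white noise $Z$, let $\mathrm{osc}_N(Z)$ be the supremum of $|Z(B)|$ over intervals $B$ contained in a cell. Integration by parts on each cell gives

$$|Z(g-\bar g)|\le C\,\mathrm{osc}_N(Z)\,\mathrm{TV}(g),\qquad|Zg|\le C\,\mathrm{osc}_N(Z)\{\mathrm{TV}(g)+NP|g|\}.\tag{A.12}$$

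Let $N\le n/\log n$. Bernstein's inequality, applied to intervals with endpoints on a grid of $P$-mesh $1/n$, shows that $\mathrm{osc}_N(\mathbb G_n)\le C\{(\log n)/N\}^{1/2}$ with probability at least $1-n^{-2}$.

By Lemma A.1, $\mathrm{TV}(g_\mu^2)\le Cdh^{-1}\|g_\mu\|^2$. Taking $N=\lceil d/h\rceil$ in (A.12), we obtain with the same probability

$$\big|\,\|g_\mu\|_n^2-\|g_\mu\|^2\big|\le\epsilon_n\|g_\mu\|^2\quad\text{for all }\mu.\tag{A.13}$$

Hence, by (A.6) with $k=d$, whp and uniformly in $\mathcal F$,

$$\sup_{\mathcal G}|\mathbb G_ng|\le Cd^{1/2}.\tag{A.14}$$

For $F\in\mathcal F_0$ it follows from (A.4) that $T_n\le Cd^{1/2}$ whp.

**Lemma A.4.** *Uniformly in $\mathcal F_0$, $(2\hat D)^{1/2}=T_n+O_p(\epsilon_nd^{1/2}+n^{1/2}h^4)$.*

*Proof. Upper bound.* Let $\mathcal C\subset\mathbb R^n$ be the closure of the cone of vectors $(g_\mu(X_i))_i$, and let $u$ be the Euclidean projection of $-\mathbf 1$ on $\mathcal C$. Then $\mathbf 1+u$ is orthogonal to $u$, and has nonnegative inner product with every element of $\mathcal C$. By (A.13) and (A.2),

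$$|u|=\sup\{-n^{1/2}P_ng_\mu:\|g_\mu\|_n\le1\}=T_n\{1+O(\epsilon_n)\},\qquad\max|u_i|\le Ch^{-1}n^{-1/2}|u|=O(\epsilon_n).$$

So $p\propto\mathbf 1+u$ is feasible. We have $np_i-1=(u_i-\bar u)/(1+\bar u)$, where $\bar u=-|u|^2/n$. Since $\Phi(1+s)=\frac12s^2+O(|s|^3)$, we get $2\hat D\le T_n^2\{1+O(\epsilon_n)\}$.

*Lower bound.* Put $w_i=n\hat p_i$. By (A.1), $P_{\hat p}g_x\ge-\{\hat\lambda(x)-\lambda(x)\}^2$. So, uniformly in $g\in\mathcal G$,

$$-n^{1/2}P_ng\le n^{-1/2}\sum_i(w_i-1)g(X_i)+O_p(n^{1/2}\kappa_n^2).\tag{A.15}$$

For small $|s|$ and all $w\ge0$, convex duality gives $s(w-1)\le\Phi(w)+\frac12s^2+C|s|^3$. For a set $\mathcal A$ put $\hat D_{\mathcal A}=\sum_{X_i\in\mathcal A}\Phi(w_i)$. Use the inequality with $s=(2\hat D_{\mathcal A}/n)^{1/2}g(X_i)=O(\epsilon_n)$, and sum over $X_i\in\mathcal A$. By (A.13), whp

$$n^{-1/2}\sum_{X_i\in\mathcal A}(w_i-1)g(X_i)\le(2\hat D_{\mathcal A})^{1/2}\{1+O(\epsilon_n)\}.\tag{A.16}$$

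Take $\mathcal A=\mathbb R$ to finish. ∎

### A.5. Proof of Theorem 4.3

After rescaling $h$, we may assume $K$ is supported in $[-1,1]$. Let $\mathcal O$ be the union of the interiors of the flat stretches, and $\sigma(x)$ the distance from $x$ to the complement of $\mathcal O$. For a set $\mathcal A$, let $T_n(\mathcal A)\le T_n$ be the supremum defining $T_n$, restricted to $\mu$ supported in $\mathcal A$.

*Step 1: measures of small mass.* For each $\eta\in(0,1)$, whp

$$\sup\{|\mathbb G_ng_\mu|:\|g_\mu\|\le3,\ |\mu|\le\eta\}\le C\eta^{1/(2r-2)}d^{1/2},\tag{A.17}$$

where $C$ does not depend on $\eta$. Indeed, put $k=\eta^{1/(r-1)}d$ and take $t=hk$ in (A.3). This gives $\mathrm{TV}(g_\mu)\le C(k+\eta h^{-r}k^{2-r})\le Ck$. Now apply (A.6) and (A.13).

*Step 2: localisation.* We show that for each $\varepsilon>0$ there is a compact $\mathcal O_\varepsilon\subset\mathcal O$ such that, for any $\zeta_n\to0$, whp

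$$\sup\Big\{-\mathbb G_ng_\mu:\ g_\mu\in\mathcal G,\ \int_{\mathcal I}\phi_\mu\lambda'\le\zeta_n\Big\}\le T_n(\mathcal O_\varepsilon)+\varepsilon d^{1/2}.\tag{A.18}$$

Given small $\eta>0$, choose a $C^1$ function $\chi_0$ that vanishes near 0, equals 1 on $[\eta,\infty)$, and satisfies $0\le\chi_0'(t)\le\eta/t$. Put $\chi=\chi_0\circ\sigma$ and $\nu=\chi\mu$. We claim that, uniformly over the $\mu$ in (A.18),

$$|\mu-\nu|\le C\eta^{1/2}+o(1),\qquad\|g_\nu\|\le1+C\eta+o(1).\tag{A.19}$$

Take any sequence of such $\mu$. By (A.2), along a subsequence $\phi_\mu$ converges uniformly to some $\phi_0\ge0$ with $\int(\phi_0')^2\le C$. The limit vanishes outside $(a,b)$ and wherever $\lambda'>0$, and so by continuity it vanishes off $\mathcal O$. Hence $\phi_0\le C\sigma^{1/2}$, and Hardy's inequality on each component of $\mathcal O$ gives $\int_{\mathcal O}(\phi_0/\sigma)^2\le C$. The first part of (A.19) follows, because $|\mu-\nu|\to\int(1-\chi)\phi_0$.

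Next, $\phi_\nu-\chi\phi_\mu\to0$ uniformly. Since $\mu([y-h,y+h])\le\int_{y-2h}^{y+2h}\phi_\mu$, we also have, uniformly in $y$,

$$|\phi_\nu'(y)-\chi(y)\phi_\mu'(y)|\le\int|K_h'(y-x)|\,|\chi(x)-\chi(y)|\,\mu(dx)\le C\chi_0'\{\sigma(y)\}\phi_0(y)+o(1).$$

Put $H_\mu=\lambda\phi_\mu-\phi_\mu'$. The Hardy bound now gives $\|H_\nu\|\le\|H_\mu\|+C\eta+o(1)$.

Integration by parts shows that

$$g_\mu(y)=H_\mu(y)-\int_{-\infty}^y\lambda H_\mu+\int_{-\infty}^y\lambda'\phi_\mu+O(h).$$

The last integral tends to zero uniformly. The map $H\mapsto H-\int_{-\infty}^{\cdot}\lambda H$ preserves the norm $\|\cdot\|$ (compare Efron and Johnstone, 1990). Indeed, with $U=\int_{-\infty}^\cdot\lambda H$ we have $PU^2=\int2UU'S=2P(UH)$. Thus $\|g_\mu\|=\|H_\mu\|+o(1)$, and likewise for $\nu$. This proves (A.19).

Let $\mathcal O_\varepsilon$ be the support of $\chi$. By Lemma A.2, $Pg_\nu=0$, so $-\mathbb G_ng_\nu\le\|g_\nu\|T_n(\mathcal O_\varepsilon)$. Apply (A.17) to $\mu-\nu$, and take $\eta$ small, to obtain (A.18).

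*Step 3: the ends of $\mathcal I$.* Let $\mathcal E$ be the set of points within $3h$ of $a$ or $b$. We show that

$$\hat D_{\mathcal E}=o_p(d).\tag{A.20}$$

If $g_\mu\in\mathcal G$ and $P_ng_\mu\le0$, then (A.4) and (A.14) give $\int_{\mathcal I}\phi_\mu\lambda'\le C(d/n)^{1/2}$. So by (A.4) and (A.18), $T_n\le T_n(\mathcal O_\varepsilon)+2\varepsilon d^{1/2}$ whp.

If $g_\mu\in\mathcal G$ and $\mu$ is supported in $\mathcal O_\varepsilon$, then $|g_\mu|\le C$ on $\mathcal E$. The $O_p(nh)$ data in $\mathcal E$ therefore contribute $O_p[n^{-1/2}\{(nhd)^{1/2}+d\}]=o_p(d^{1/2})$ to (A.15). Applying (A.16) to the complement of $\mathcal E$ gives

$$T_n(\mathcal O_\varepsilon)\le\{2(\hat D-\hat D_{\mathcal E})\}^{1/2}+o_p(d^{1/2}).$$

Since $\varepsilon$ is arbitrary, Lemma A.4 yields (A.20).

*Step 4: the bootstrap mean.* Let $P^*$ have density $\hat f$. For $g_\mu\in\mathcal G$, let $\mu_1$ be the restriction of $\mu$ to $[a+h,b-h]$, and put $\phi_1=K_h*\mu_1$. We show that, uniformly in $\mathcal G$,

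$$P^*g_\mu\ge c\int\phi_1\hat\lambda'-o_p\{(d/n)^{1/2}\}.\tag{A.21}$$

By (A.2), $\phi_\mu$ is Hölder continuous of order $\frac12$ with bounded constant, and it vanishes outside $[a-h,b+h]$. So $|\mu-\mu_1|\le Ch^{3/2}$. It follows that $\int(\phi_1')^2\le C$, and integration by parts gives

$$\int\phi_1(\hat\lambda'-\lambda')=O_p(\kappa_n).\tag{A.22}$$

For $x\in[a+h,b-h]$, the calculation behind (A.5) and the first bound in (A.4) give

$$P^*g_x=\int K_h(x-y)\hat S(y)\big[\hat\lambda'(y)-\{\hat\lambda(y)-\lambda(x)\}^2\big]dy\ge c\,(K_h*\hat\lambda')(x)-Ch^2\beta(x)-O_p(\kappa_n^2).$$

Integrate against $\mu_1$ and use (A.22). This bounds $P^*g_{\mu_1}$ below by the right side of (A.21).

For the remaining $x\in\mathcal I$, write $P^*g_x=\int g_x\,E\tilde f+\int g_x(\hat f-E\tilde f)$. The first term is at least $-Ch^4$, by Lemma A.2 for the kernel $K*K$. Over the points within $2h$ of $a$ or $b$, the integral of $(\hat f-\tilde f)^2$ is $o_p(d/n)$, by (A.8) and (A.20). That of $(\tilde f-E\tilde f)^2$ is $O_p(n^{-1})$. Also $\sup|\hat S-E\tilde S|=O_p\{(d/n)^{1/2}\}$. By the Cauchy–Schwarz inequality, the second term is therefore $o_p\{h^{-3/2}(d/n)^{1/2}\}$. Since $|\mu-\mu_1|\le Ch^{3/2}$, (A.21) follows.

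*Step 5: the bootstrap fluctuations.* Each $g_\mu$ is constant on each of the two half-lines outside $\mathcal J'$. We may therefore redistribute the mass of $P^*$ on each half-line in proportion to $P$, without affecting any $g_\mu(X_i^*)$ or $\hat D^*$. Then $dP^*/dP=1+O_p(\kappa_n)$ everywhere.

Given the data, couple each resampled $X_i^*$ maximally with an $X_i'$ having law $P$. The primed sample is independent of the data. Stars and primes will denote quantities computed from these samples, with $\mathbb G_n^*=n^{1/2}(P_n^*-P^*)$ and with $\mathcal G$ unchanged.

The probability that exactly one of $X_i^*,X_i'$ lies in an interval $B$ is at most $O_p(\kappa_n)P(B)$. With $N=\lceil d\rceil$, Bernstein's inequality gives

$$\mathrm{osc}_N(\mathbb G_n^*-\mathbb G_n')=O_p\{(d^{-1}\kappa_n\log n)^{1/2}+n^{-1/2}\log n\}.$$

So by (A.12), $\sup_{\mathcal G}|\mathbb G_n^*g-\mathbb G_n'g|=o_p(d^{1/2})$. Together with (A.21) this gives, uniformly in $\mathcal G$,

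$$-n^{1/2}P_n^*g_\mu\le-\mathbb G_n'g_\mu-cn^{1/2}\int\phi_1\hat\lambda'+o_p(d^{1/2}).\tag{A.23}$$

In particular $T_n^*=O_p(d^{1/2})$. The proof of (A.13) shows that $P_n^*g_\mu^2=\{1+o_p(1)\}\|g_\mu\|^2$ uniformly in $\mu$. These two facts and (A.2) are all that the upper bound in Lemma A.4 uses. Hence

$$(2\hat D^*)^{1/2}\le T_n^*+o_p(d^{1/2}).\tag{A.24}$$

*Step 6: concentration.* If $X_i$ is replaced by an independent copy $X_i''$, then $T_n$ falls by at most $n^{-1/2}|g(X_i)-g(X_i'')|$, where $g$ attains the original supremum to arbitrary accuracy. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) bounds the variance by the sum of the expected squared falls. Thus

$$\mathrm{var}\,T_n\le2+2E\sup_{\mathcal G}\|g\|_n^2\le C,$$

by (A.13) and $\|g\|_\infty\le C/h$. Therefore $T_n'=T_n+O_p(1)$.

*Step 7: conclusion.* By Theorem 4.2 and Lemma A.4, $T_n\ge c_0d^{1/2}$ whp. By (A.17) we can fix $\eta$ so that whp the right side of (A.23) is at most $\frac12T_n$ whenever $|\mu|\le\eta$.

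Now let $|\mu|>\eta$, and suppose the right side of (A.23) is positive. By (A.14), $\int\phi_1\hat\lambda'=O_p\{(d/n)^{1/2}\}$. By (A.22), whp $\int_{\mathcal I}\phi_\mu\lambda'\le\zeta_n$ for all such $\mu$, for some $\zeta_n\to0$. So (A.18), for the primed sample, and Step 6 give

$$-\mathbb G_n'g_\mu\le T_n+o_p(d^{1/2}).$$

Since $\int\phi_\mu>\eta$, Hölder continuity implies that $\phi_\mu\ge c\eta$ on an interval of length $c\eta^2$. This interval contains a cell, other than the first or last, of a fixed finite partition of $\mathcal I$. On that cell $\phi_1=\phi_\mu$.

Whp, $\hat\lambda$ increases by at least $c(d/n)^{1/2}$ across every cell of the partition. This follows from (4.1) if $\lambda$ is constant on the cell, and from uniform consistency otherwise. Hence $n^{1/2}\int\phi_1\hat\lambda'\ge cd^{1/2}$.

Combining the cases, $T_n^*\le T_n-c_1d^{1/2}$ whp for some $c_1>0$. By (A.24), Lemma A.4 and $\hat D\le Cd$, we have $\hat D^*\le(1-c)\hat D$ whp. Markov's inequality gives the conditional statement. The last assertion follows because $\hat D>0$ whp. ∎

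### A.6. Proof of Theorem 4.4

Let $W$ be Gaussian white noise with intensity $P$, and put $T^\circ=\sup_{\mathcal G}Wg$. The bandwidth assumption and $d\le Ch^{-2}$ imply

$$(\epsilon_n+\kappa_n)(d\log n)^{1/2}\to0,\qquad d^3(\log n)^4/n\to0.\tag{A.25}$$

*The statistic.* By Komlós, Major and Tusnády (1975), the uniform empirical process can be coupled with a Brownian bridge with uniform error $O_p(n^{-1/2}\log n)$. Since $\mathrm{TV}(g)\le Cd$ on $\mathcal G$, we may construct $W$ so that, uniformly in $\mathcal G$ and $\mathcal F$,

$$-\mathbb G_ng=Wg-W(\mathbb R)\,Pg+o_p(1).\tag{A.26}$$

Thus $-n^{1/2}P_ng=Wg-\{n^{1/2}+W(\mathbb R)\}Pg+o_p(1)$. By Lemmas A.2 and A.4, uniformly in $\mathcal F_0$,

$$(2\hat D)^{1/2}\le T^\circ+o_p(1),\quad\text{with equality if $\lambda$ is constant on }\mathcal J.\tag{A.27}$$

*The critical point.* Let $F\in\mathcal F$, and put $Z_n=-n^{-1/2}\sum\xi_i\delta_{X_i}$. The distance to a closed convex cone is the norm of the projection on its polar, so

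$$\Delta=\sup\{Z_n\tilde g_\mu:\|\tilde g_\mu\|_n\le1\}.$$

For $N\le n/\log n$, both $\mathrm{osc}_N(Z_n)$ and $\mathrm{osc}_N(W)$ are $O_p[\{(\log n)/N\}^{1/2}]$. By (A.2) and (A.7), $\tilde g_\mu-g_\mu$ has supremum norm $O_p(\kappa_n)\|g_\mu\|$ and variation $O_p(\kappa_n/h)\|g_\mu\|$. Apply (A.12) with $N_0=\lceil d\rceil$ cells, and use (A.13), to obtain

$$\Delta=\sup_{\mathcal G}Z_ng+O_p\{(\epsilon_n+\kappa_n)(d\log n)^{1/2}\}=\sup_{\mathcal G}Z_ng+o_p(1).$$

Now take a copy of $W$ independent of the data, and use $N_1=N_0^2\lceil\log n\rceil^2$ cells. Construct the $\xi_i$ so that $Z_n(B)=\{N_1P_n(B)\}^{1/2}W(B)$ for each cell $B$. This is the correct conditional law for the cell sums. By (A.12), uniformly in $\mathcal G$,

$$(Z_n-W)(g-\bar g)=O_p[d\{(\log n)/N_1\}^{1/2}]=o_p(1).$$

Also $(Z_n-W)\bar g=W(\vartheta\bar g)$, where $\vartheta=\{N_1P_n(B)\}^{1/2}-1$ on $B$. We have $\sup|\vartheta|=O_p\{(n^{-1}N_1\log n)^{1/2}\}$. Given the data, $W(\vartheta\,\cdot)$ is a white noise with intensity $\vartheta^2P$. Apply (A.12) to it with $N_0$ cells, noting that $\mathrm{TV}(\bar g)\le\mathrm{TV}(g)$. By (A.25),

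$$\sup_{\mathcal G}|W(\vartheta\bar g)|=O_p\{\sup|\vartheta|\,(d\log n)^{1/2}\}=o_p(1).$$

So $\Delta$ is within $o_p(1)$ of a copy of $T^\circ$ that is independent of the data. Let $Q$ be the distribution function of $T^\circ$. For each small $\varepsilon>0$, whp and uniformly in $\mathcal F$,

$$Q^{-1}(1-\alpha-\varepsilon)-\varepsilon\le\hat c_\alpha^{1/2}\le Q^{-1}(1-\alpha+\varepsilon)+\varepsilon.\tag{A.28}$$

*Parts* (a) *and* (b). The norm of the projection of a standard normal vector on a polyhedral cone is distributed as a mixture of $\chi_k$ variables, $k\ge0$ (Shapiro, 1988). For $k\ge1$ the $\chi_k$ density is bounded by 1. Since $T^\circ$ is an increasing limit of such norms, $Q$ is Lipschitz on $(0,\infty)$ with constant 1.

Also $T^\circ$ dominates a standard normal variable. As $\alpha<\frac12$, the quantiles in (A.28) are therefore bounded away from zero. By (A.27) and (A.28), the rejection probability is at most $\alpha+3\varepsilon+o(1)$ uniformly in $\mathcal F_0$. It is at least $\alpha-3\varepsilon-o(1)$ if $\lambda$ is constant on $\mathcal J$. Let $\varepsilon\to0$.

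*Part* (c). By (A.14) and (A.26), $T^\circ\le Cd^{1/2}$ whp, uniformly in $\mathcal F$. So by (A.28), $\hat c_\alpha\le Cd$ whp. If the test does not reject then $\hat D\le Cd$. By (A.7) and (A.9), the nondecreasing function $\hat\lambda$ is then within $O_p\{h^2+(d/n)^{1/2}\}$ of $\lambda$ in $L_2(\mathcal I)$. Under the stated alternatives this has probability tending to zero. ∎
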